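# Simple form of a level set in a randomized iterative scheme: minimizing convex functions with Lipschitz Hessian in polynomial time and subquadratic memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative schemes that localize a solution by cuts can converge linearly in $\mathbb R^d$, but they keep a set described by about $d^2$ numbers. We show that this cost can be avoided for convex functions with Lipschitz Hessian. Let $\Lambda$ bound the function, its first two derivatives and the Lipschitz constant of its Hessian, and let $L=\lceil\log_2(d\Lambda/\varepsilon)\rceil$. A randomized scheme using function values finds an $\varepsilon$-minimizer over the unit ball with probability at least $2/3$, in time polynomial in $d$ and $L$, with $O(d^{8/5}L^5)$ bits of memory. The shape of each level set is recomputed when needed from $O(d^{3/5}L^4)$ stored vectors. This is made possible by an inequality for the Hessian of a convex function on a random section. Metric projections onto finite intersections of smooth convex sets with a Slater point are obtained as an application.

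**Keywords:** Iterative scheme; Metric projection; Monotone gradient operator; Convex minimization; Memory; Gaussian inequality

## 1 Introduction

In what follows, $\mathbb R^d$ carries the inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$. For matrices, $|\cdot|_{op}$ and $|\cdot|_F$ are the operator and Frobenius norms, and $\preceq$ is the order of quadratic forms. If $P$ is positive definite, we write $|x|_P=(x^TPx)^{1/2}$. The metric projection onto a closed convex set $U$ is denoted by $P_U$. The gauge of a convex body $K$ with $0$ in its interior is $p(x)=\inf\{s>0:x\in sK\}$.

The gradient of a differentiable convex function $f$ on $\mathbb R^d$ is maximal monotone, and its zeros are the minimizers of $f$. We recall three ways of approximating them.

Wei and Agarwal [1] simplified the projection sets in hybrid schemes for countably many operators. For one maximal monotone operator $A$, a special case of their scheme is

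$$\begin{cases} y_n=(I+r_nA)^{-1}x_n,\\ U_{n+1}=\{v\in U_n:|v-y_n|\le|v-x_n|\},\\ x_{n+1}\in\{v\in U_{n+1}:|x_1-v|^2\le|P_{U_{n+1}}(x_1)-x_1|^2+\lambda_{n+1}\}.\end{cases}\tag{1.1}$$

They observed that the choice of $x_{n+1}$ affects the rate of convergence. The set $U_n$ still retains all earlier cuts.

The gradient scheme

$$x_{n+1}=x_n-\tau\nabla f(x_n)\tag{1.2}$$

stores one vector. In the worst case, however, it needs a power of $1/\varepsilon$ steps to reach accuracy $\varepsilon$.

The ellipsoid scheme [2] takes $x_n$ to be the center of an ellipsoid $E_n$ and chooses the smallest ellipsoid with

$$E_{n+1}\supset\{v\in E_n:\langle\nabla f(x_n),v-x_n\rangle\le0\}.\tag{1.3}$$

Its number of steps is polynomial in $d$ and $\log(1/\varepsilon)$, but it stores the equivalent of $d$ vectors.

Combining the two concerns of [1], simple sets and fast convergence, leads to a question. *Can the polynomial complexity of (1.3) be kept while storing only about $d^{1-c}$ vectors, for some $c>0$?*

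Woodworth and Srebro [3] asked for the trade-off between memory and evaluations for Lipschitz convex functions. Most results since then are negative. Small memory forces a polynomial increase in the number of evaluations [4, 5]. For feasibility problems with a general separation oracle and $\varepsilon\ge e^{-d^{o(1)}}$, Blanchard [6] proved that deterministic schemes with $d^{2-c}$ bits need a power of $1/\varepsilon$ evaluations, up to powers of $d$. See [7] for higher accuracy.

On the positive side, the recursive scheme of Blanchard, Zhang and Jaillet [8] uses $O(d^2j^{-1}\log(1/\varepsilon))$ bits and $(Cdj^{-1}\log(1/\varepsilon))^j$ evaluations. With polynomially many evaluations it therefore saves only a constant factor. Linear systems can be solved in polynomial time and nearly linear space [9].

We answer the question affirmatively for convex functions with Lipschitz Hessian. Theorem 3.3 gives a randomized scheme, using function values, with polynomial running time and $O(d^{8/5}L^5)$ bits of memory. The accuracy and all smoothness constants enter only through the logarithm $L$. To our knowledge, no earlier scheme for this class combines polynomially many evaluations with $d^{2-c}L^{O(1)}$ bits.

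The difficulty is the following. A matrix that rounds one level set allows us to explore the next one. But if the next matrix is recomputed from the previous one whenever it is needed, the running time is multiplied at every level. We instead recover each matrix directly from the function, by averaging Hessians over a few stored sections. Theorem 3.1 shows that a section of dimension about $\sqrt r$ recovers nearly $r$ directions.

Several ingredients are classical. The outer iteration is pure adaptive search [10], implemented by random walks (compare [11]). Subspaces are normalized by a Gaussian position, as in [12]. The matrix Khintchine inequality is iterated as in [13].

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants, and $G,G'$ are independent standard Gaussian vectors. Let $L\ge\log_2d$. We write poly for a quantity bounded by a fixed polynomial in $d$ and $L$. A *word* is a dyadic number with $O(L)$ bits.

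A matrix is *accessible* if its entries are words that a deterministic procedure can recompute from stored data and function values, in poly time and with $O(d^{8/5}L^5)$ bits. An accessible matrix need not be stored. A product of a bounded number of accessible matrices is accessible.

**Lemma 2.1** ([14, Chapter 11]) *Let $g=\sum_\ell g_\ell$ be the Hermite decomposition of a function that is square integrable for the Gaussian measure. For $|\rho|\le1$ and $b\ge1$,*

$$\mathbb E\,g(G)\,g\big(\rho G+\sqrt{1-\rho^2}\,G'\big)=\sum_\ell\rho^\ell\|g_\ell\|_2^2,\qquad \sum_\ell b^{-\ell}\|g_\ell\|_2^2\le\|g\|_{1+1/b}^2 .$$

**Lemma 2.2** ([15, Chapter 4]) *Let the matrices $Y_\mu$ have at most $n$ rows and columns, and let $s\ge\max\{2,\ln n\}$. Then*

$$\Big(\mathbb E\Big|\sum_\mu G_\mu Y_\mu\Big|_{op}^s\Big)^{1/s}\le C\sqrt s\,\max\Big\{\Big|\sum_\mu Y_\mu Y_\mu^T\Big|_{op},\Big|\sum_\mu Y_\mu^TY_\mu\Big|_{op}\Big\}^{1/2}.$$

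**Lemma 2.3** (John; see [2]) *For every convex body $K\subset\mathbb R^d$ there are a point $o$ and a centered ellipsoid $E$ with $o+E\subset K\subset o+dE$.*

**Lemma 2.4** ([16]) *Suppose that a convex function on a compact convex set of diameter at most $D$ has unbiased stochastic gradients with second moment at most $M^2$. The average of $n$ projected stochastic gradient iterates with step $D/(M\sqrt n)$ has expected error at most $DM/\sqrt n$.*

The usual proof also shows that an error $\zeta\le D$ in each iterate adds $O(M\sqrt n\,\zeta)$ to this bound.

**Lemma 2.5** ([17]) *Let the gauge of $K$ satisfy $|x|/Q\le p(x)\le Q|x|$, and let $Q$ and $1/\delta$ be poly. Using poly approximate values of $p$ and $O(d)$ words, one can generate a point which, under a suitable coupling, lies within any prescribed distance $2^{-O(L)}$ of a uniform point of $K$ with probability at least $1-\delta$.*

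*Proof* Consider the density proportional to $e^{-\lambda(p-1)_+}$ on the ball of radius $2Q$, with $\lambda=8d/\delta$. Its mass outside $K$ is at most $d/(\lambda-d)$. Run the lazy Metropolis ball walk with step $h=1/(d\lambda Q)$. Transition laws from points at distance at most $ch/d$ have constant overlap. The isoperimetric inequality in [17] therefore gives conductance at least $1/\mathrm{poly}$. The uniform law on the ball of radius $1/Q$ has density ratio at most $2Q^{2d}$ to the target. By the conductance bound in [17], the walk mixes from this start in poly steps.

Run the rounded walk with the same increments and acceptance variables. Rounding errors only add, and the logarithm of the density is $\lambda Q$-Lipschitz. With long enough words, the two walks make the same decisions except with probability $\delta/4$. □

**Lemma 2.6** *Let $P$ be an accessible positive definite matrix and $V$ an accessible $d\times r$ matrix, $r\le d$. Suppose that all their singular values lie between $2^{-O(L)}$ and $2^{O(L)}$. Then the range of $V$ has an accessible basis $V'$ with $\frac12I\preceq V'^TPV'\preceq2I$.*

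We call such a basis *$P$-normalized*.

*Proof* Let $Y$ be an accessible square matrix of order at most $d$, scaled to have integer entries. Its determinant has $O(dL)$ bits. For a prime $\pi>d$, the traces of $Y,Y^2,\dots,Y^d$ modulo $\pi$ are obtained from matrix–vector products while storing $O(d)$ residues. Newton's identities then give $\det Y$ modulo $\pi$ (Le Verrier's method; see [18]). Successive Chinese remaindering over $O(dL)$ primes gives $\det Y$ exactly. This takes poly time and $O(dL)$ additional bits.

Now let $Y=V^TPV$, and let $Y_j$ be its leading $j\times j$ block, with $\det Y_0=1$. The upper triangular Gram–Schmidt matrix has entries

$$R_{ij}=\frac{\operatorname{cof}_{ij}(Y_j)}{\sqrt{\det Y_{j-1}\det Y_j}},\qquad i\le j.$$

Round these entries to words and put $V'=VR$. □

## 3 Main results

We work under the following conditions.

(I₁) $d\ge32$, $\Lambda\ge1$ and $0<\varepsilon<1$ are given, and $L=\lceil\log_2(d\Lambda/\varepsilon)\rceil$.

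(I₂) $f_0$ is convex and twice differentiable on the ball $\{|x|\le2\}$. On this ball $|f_0|$, $|\nabla f_0|$ and $|\nabla^2f_0|_{op}$ are at most $\Lambda$, and $\nabla^2f_0$ is $\Lambda$-Lipschitz.

(I₃) Given a vector of words and a precision $2^{-O(L)}$, an oracle returns the value of $f_0$ to that precision. The same request always receives the same answer. A request counts as one operation.

Smaller dimensions are covered by adding unused variables. We may take $\Lambda$ and $\varepsilon$ to be powers of two. Put

$$f(x)=f_0(x)+32\Lambda^4\varepsilon^{-3}(|x|^2-1)_+^3,\qquad K_t=\{f\le t\},\qquad f^*=\min f .$$

The set $K_{2\Lambda}$ lies between the centered balls of radii $1$ and $1+\varepsilon/(4\Lambda)$. Fix

$$J=400dL,\qquad \delta=\frac1{100J},$$

and let $q$ be the power of two in $[4d^2/\delta,\,8d^2/\delta)$.

We begin with the inequality on which the scheme rests. It does not use (I₁)–(I₃).

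**Theorem 3.1** *Let $\varphi\in C^2(\mathbb R^r)$ be convex and let $b\ge2+2\ln r$. Suppose that $\nabla^2\varphi\preceq e^bI$ everywhere and that $H=\mathbb E\nabla^2\varphi(G)\preceq2I$. Let $X$ be an $r\times k$ standard Gaussian matrix, let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, and put $\widehat H=\mathbb E_\theta\nabla^2\varphi(X\theta)$. Then*

$$\mathbb E_X|\widehat H-H|_F^2\le C\Big(\frac{b^2r^{3/2}}k+\frac{b^4r^2}{k^2}+re^{2b-k/(2b^2)}\Big).\tag{3.1}$$

*Proof* Write $M=\nabla^2\varphi=\sum_\ell M_\ell$ for the entrywise Hermite decomposition, and put $w_\ell=\mathbb E|M_\ell(G)|_F^2$. The proof has three steps.

*Step 1. A bound for all degrees.*

For a unit vector $v$, the function $g=v^TMv$ satisfies $0\le g\le e^b$ and $\mathbb Eg\le2$. Hence $\|g\|_{1+1/b}\le2e$. By polarization the same bound holds for $u^TMv$ with unit vectors $u,v$. Lemma 2.1 gives

$$\sum_\ell b^{-\ell}\|u^TM_\ell v\|_2^2\le4e^2,\qquad\text{and so}\qquad\sum_\ell b^{-\ell}w_\ell\le4e^2r^2.\tag{3.2}$$

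Also $\|\operatorname{tr}M\|_{1+1/b}\le2er$.

*Step 2. $w_2\le Cb^2r^{3/2}$.*

Put $T_{ij\mu\nu}=\mathbb E[M_{ij}(G)(G_\mu G_\nu-\delta_{\mu\nu})]$. By Gaussian integration by parts, $T$ is the tensor of fourth Hermite coefficients of $\varphi$. It is therefore symmetric in all four indices.

Let $T[Y]$ denote contraction of two indices with a matrix $Y$. Then $M_2(x)=\frac12T[xx^T-I]$. By (3.2), $|T[uv^T]|_F\le Cb$ for unit vectors $u,v$. Using the singular value decomposition of $Y$, we get

$$|T[Y]|_F\le Cb\sqrt r\,|Y|_F,\qquad \sum_j|T[ue_j^T]|_F^2\le Cb^2r .$$

By symmetry, every matrix obtained by splitting the four indices of $T$ into non-empty sets of row and column indices has operator norm at most $Cb\sqrt r$.

The vectors $\xi=(G+G')/\sqrt2$ and $\xi'=(G-G')/\sqrt2$ are independent standard Gaussians, and $M_2(G)=\mathbb E_{G'}T[\xi\xi'^T]$. Let $s=b+1$. Jensen's inequality and Lemma 2.2, applied in $\xi$, give

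$$\big\||M_2|_{op}\big\|_s\le C\sqrt s\,\Big\|\,\Big|\sum_\nu\xi'_\nu Z_\nu\Big|_{op}\Big\|_s ,$$

where $Z_\nu$ is the $r\times r^2$ matrix with entry $T_{ij\mu\nu}$ in row $i$ and column $(j,\mu)$.

Apply Lemma 2.2 again, now in $\xi'$. Its two terms correspond to the splittings $i\,|\,j\mu\nu$ and $i\nu\,|\,j\mu$. Thus $\||M_2|_{op}\|_s\le Cb^2\sqrt r$. Since $M\succeq0$, Hölder's inequality yields

$$w_2=\mathbb E\operatorname{tr}(MM_2)\le\mathbb E\big[\operatorname{tr}M\cdot|M_2|_{op}\big]\le2er\cdot Cb^2\sqrt r .$$

*Step 3. Proof of (3.1).*

Let $\rho=\langle\theta,\theta'\rangle$, where $\theta'$ is an independent copy of $\theta$. Given $\theta$ and $\theta'$, the vectors $X\theta$ and $X\theta'$ are standard Gaussians with correlation $\rho$. By Lemma 2.1,

$$\mathbb E|\widehat H-H|_F^2=\sum_{\ell\ge1}w_\ell\,\mathbb E\rho^\ell .$$

The odd terms vanish, and the term $\ell=2$ equals $w_2/k$.

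When $|\rho|\le1/b$, (3.2) bounds the sum of $w_\ell\rho^\ell$ over even $\ell\ge4$ by $4e^2r^2(b\rho)^4$. Moreover, $\mathbb E\rho^4\le3/k^2$. The event $|\rho|>1/b$ has probability at most $2e^{-k/(2b^2)}$, and $\sum_\ell w_\ell\le re^{2b}$. Adding these estimates proves (3.1). □

We now turn to level sets. For a word $t\le2\Lambda$ and a vector of words $z$ with $f(z)<t$, let $p$ be the gauge of $K_t-z$. Call $(t,z)$ *regular* if $t-f(z)\ge\varepsilon/(4q)$ and some Euclidean norm $\|x\|=(x^T\Gamma x)^{1/2}$ satisfies

$$\|x\|\le p(x)\le q\|x\|.\tag{3.3}$$

The matrix $\Gamma$ is used only in the analysis. A positive definite matrix $P$ has *quality* $Q$ for $(t,z)$ if

$$|x|_P/Q\le p(x)\le Q|x|_P\quad\text{for all }x.$$

**Theorem 3.2** *Assume* (I₁)–(I₃). *There are a number $Q=\mathrm{poly}$ and a deterministic decoder with the following property. Let $(t,z)$ be regular, and let $P^\circ$ be an accessible matrix of quality $Q^\circ=\mathrm{poly}$ for $(t,z)$. In poly time and with $O(d^{8/5}L^5)$ bits, one can produce a string which, with probability at least $1-10\delta$, makes accessible a matrix $P$ of quality $Q$ for $(t,z)$.*

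*The decoder uses only this string and the oracle. Neither $Q$ nor the bounds on the length of the string and the cost of decoding depend on $P^\circ$ or $Q^\circ$.*

*Proof* Put $F=p^2/2$. This function is convex and positively homogeneous of degree two. By (3.3),

$$|\langle\nabla F(x),y\rangle|\le q^2\|x\|\,\|y\|.\tag{3.4}$$

The set $K_t-z$ lies between centered balls of radii $2^{-O(L)}$ and $4$. At the boundary point $y=z+x/p(x)$ we have

$$\nabla p(x)=\frac{\nabla f(y)}{\langle\nabla f(y),y-z\rangle},\qquad\langle\nabla f(y),y-z\rangle\ge t-f(z)\ge2^{-O(L)} .$$

Consequently $\nabla^2F$ is bounded by $2^{O(L)}$, and it is $2^{O(L)}$-Lipschitz outside any ball of radius $2^{-O(L)}$ about the origin.

Bisection on a ray evaluates $F$ to any precision $2^{-O(L)}$. Finite differences then evaluate $\nabla F$, and also $\nabla^2F$ outside such a ball, to any such precision.

Let $b=C_0L$ with $C_0$ sufficiently large. In particular, we arrange that

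$$P_{\rm in}\preceq\Gamma\preceq e^{b-1}P_{\rm in}\quad\text{for }P_{\rm in}=(4q)^{-2}I,\qquad \nabla^2F\preceq\frac{e^b}{2d}\,\Gamma .\tag{3.5}$$

Put $m_0=d$, $m_1=\lceil d^{4/5}\rceil$, $m_2=\lceil d^{2/5}\rceil$ and $m_3=1$. We proceed in seven steps. In Steps 1–5, $W$ is a subspace of dimension $r\le m_1<d$, given by a basis as in Lemma 2.6.

*Step 1. With any prescribed failure probability $1/\mathrm{poly}$, we can find an accessible basis $U$ of $W$ such that*

$$\tfrac34I\preceq H_U:=\mathbb E[F(UG)(GG^T-I)]\preceq\tfrac54I .\tag{3.6}$$

By integration by parts, $H_U$ is the Gaussian mean of the Hessian of $u\mapsto F(Uu)$. Euler's identity gives $\operatorname{tr}H_U=\mathbb E\,p(UG)^2$.

Take a $P^\circ$-normalized basis $V$ of $W$, and put $\phi(u)=F(Vu)$ and $\kappa=2Q^\circ$. Then $|u|/\kappa\le p(Vu)\le\kappa|u|$. The convex function

$$\Psi(Y)=\mathbb E\phi(YG)-\ln\det Y$$

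on positive definite matrices attains its minimum at some $Y_*$.

With $H_*=\mathbb E\nabla^2\phi(Y_*G)$, stationarity reads $H_*Y_*+Y_*H_*=2Y_*^{-1}$. The unique solution of this equation is $H_*=Y_*^{-2}$. Hence $H_{VY_*}=I$. Taking the trace gives $|Y_*|_F\le\kappa\sqrt r$. The identity $Y_*^{-1}=\mathbb E[\nabla\phi(Y_*G)G^T]$ then gives $|Y_*^{-1}|_{op}\le\sigma:=\kappa^3\sqrt d$.

On the set $\sigma^{-1}I\preceq Y\preceq\sigma I$, the function $\Psi$ is $\sigma^{-2}$-strongly convex. The symmetric part of $\nabla\phi(YG)G^T-Y^{-1}$ is a stochastic gradient with poly second moment. By Lemma 2.4 and Markov's inequality, poly steps give $Y$ within any prescribed distance $1/\mathrm{poly}$ of $Y_*$, with the required probability. The projections are spectral truncations, so this computation stores $O(r^2+d)$ words.

The map $Y\mapsto H_{VY}$ is poly-Lipschitz on this set. Thus $U=VY$ satisfies (3.6).

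We record two consequences. With $\chi=2q^2\sqrt d$,

$$\mathbb E\|UG\|^2\le2r,\qquad |u|/\chi\le\|Uu\|\le\sqrt{2r}\,|u| .\tag{3.7}$$

The first and last inequalities follow from the trace identity. The remaining one follows from (3.4), since

$$\tfrac34|u|^2\le u^TH_Uu=\mathbb E\big[\langle\nabla F(UG),Uu\rangle\langle G,u\rangle\big]\le q^2\sqrt{2r}\,\|Uu\|\,|u| .$$

In particular, $\|\cdot\|$-distances within $W$ can be estimated to a factor $\chi$, which does not depend on $Q^\circ$.

*Step 2. Construction of a record for $W$.*

We use exact random variables here and round them in Step 5. Let $k=\lceil C_1b^3\sqrt r\,\rceil$, with $C_1$ large, and let $\eta=1/(16q^2d)$.

Independently draw a uniform point $w\in K_t-z$ and an $r\times k$ standard Gaussian matrix $X$. To draw $w$, use Lemma 2.5 in a $P^\circ$-normalized basis. Choose from $X$ an integer $a$ between $1+q^2(1+\sqrt{2r}\,|X|_F)^2$ and twice this number.

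For a uniformly random orthonormal pair $(\theta_1,\theta_2)$ in $\mathbb R^k$, define

$$\theta(s)=\theta_1\cos s+\theta_2\sin s,\qquad x(s)=\eta w+UX\theta(s),\qquad\psi(s)=F(x(s)).$$

Almost surely $w\notin W$, so this curve avoids the origin. We have

$$\psi''=x'^T\nabla^2F(x)x'-\langle\nabla F(x),UX\theta\rangle .$$

By (3.4) and (3.7),

$$\varrho(s):=1+\frac{\psi''(s)}a\ge\frac{1+x'(s)^T\nabla^2F(x(s))\,x'(s)}a .\tag{3.8}$$

Since $\psi'$ is periodic, $\varrho/(2\pi)$ is a probability density on $[0,2\pi]$. To sample from it, take $\tau$ uniform in $[0,1]$ and solve

$$s+\frac{\psi'(s)-\psi'(0)}a=2\pi\tau\tag{3.9}$$

by bisection. Put $Z=\nabla^2F(x(s))/\varrho(s)$. Then $Z\succeq0$ and

$$\mathbb E[Z\mid U,w,X]=\mathbb E_\theta\nabla^2F(\eta w+UX\theta).\tag{3.10}$$

Let $c_1=1/600$, $\gamma=c_1^2/(4eb^2)$ and $N=\lceil a^2b/(c_1\gamma^2)\rceil$. Define $S$ to be the average of $N$ copies of $Z$ that are pairwise independent given $U,w,X$.

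These copies are generated from two independent uniform points $\omega,\omega'\in[0,1)^{2k+1}$. The points $\omega+i\omega'\bmod1$, $1\le i\le N$, are uniform and pairwise independent. Each gives a triple $(\theta_1,\theta_2,\tau)$ through the inverse normal distribution function and Gram–Schmidt orthogonalization.

The *record* consists of $\eta w$ and the $k$ columns of $UX$, written out as vectors of $\mathbb R^d$, together with $a,N,\omega,\omega'$. With $(t,z)$, it determines $S$ without reference to $U$ or $P^\circ$.

*Step 3. $\mathbb E\operatorname{tr}(\Gamma^{-1}S)\le\beta:=\eta^{-1}dq^3(1+\sqrt{2d})$.*

Use coordinates in which $\Gamma=I$. The body $K_t-z$ contains the ball of radius $1/q$, so its ratio of surface area to volume is at most $dq$. For fixed $y$, the divergence theorem and (3.4) give

$$\mathbb E_w\,\Delta F(\eta w+y)\le\eta^{-1}dq\cdot q^2(1+\|y\|).$$

Take $y=UX\theta$, which is independent of $w$, and apply (3.7) and (3.10).

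*Step 4. With probability at least $1/2$,*

$$x^TSx\ge\frac{\|x\|^2}{8d}\quad\text{on a subspace of }W\text{ of codimension at most }r/b.\tag{3.11}$$

We call such a record *good*.

Fix $w\notin W$. Put $\varphi(u)=F(\eta w+Uu)$, $M=\nabla^2\varphi$ and $H=\mathbb EM(G)$. By (3.4),

$$|\varphi(u)-F(Uu)|\le\eta q^2(1+\|Uu\|).$$

Since $H=\mathbb E[\varphi(G)(GG^T-I)]$, it follows that

$$|H-H_U|_{op}\le\sqrt2\,\eta q^2(1+\sqrt{2r})\le\tfrac14.$$

Thus $\frac12I\preceq H\preceq2I$. Also $M\preceq e^bI$ by (3.5) and (3.7). For large $C_1$, Theorem 3.1 gives

$$\mathbb E|\widehat H-H|_F^2\le c_1r/b .\tag{3.12}$$

Call a sample *exceptional* if $v^TMv<\gamma\operatorname{tr}M$, where $M=M(X\theta(s))$ and $v=X\theta'(s)$. Let $H_{\rm ex}\succeq0$ be the contribution of exceptional samples to $\widehat H=\mathbb E[U^TZU\mid X]$.

In this expectation the factor $1/\varrho$ cancels the sampling density. For a fixed orthonormal pair and fixed $s$, the vectors $X\theta(s)$ and $X\theta'(s)$ are independent standard Gaussians. For any fixed $M\succeq0$ with trace one,

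$$\mathbb P(G^TMG<\gamma)\le e^{1/2}\det(I+M/\gamma)^{-1/2}\le\sqrt{e\gamma}.$$

Therefore

$$\mathbb E\operatorname{tr}H_{\rm ex}\le2r\sqrt{e\gamma}=c_1r/b .$$

By (3.8), every other sample satisfies $|U^TZU|_F\le a/\gamma$. Replace the exceptional samples by zero. By pairwise independence, the resulting average differs from $\widehat H-H_{\rm ex}$ by at most $a^2/(\gamma^2N)\le c_1/b$ in mean squared Frobenius norm. Together with (3.12), this gives

$$U^TSU\succeq H+\Xi-H_{\rm ex},\qquad\mathbb E|\Xi|_F^2\le4c_1r/b ,$$

for a symmetric random matrix $\Xi$.

Consider the eigenvectors of $\Xi$ with eigenvalue below $-1/8$ and those of $H_{\rm ex}$ with eigenvalue above $1/8$. Their expected number is at most $264c_1r/b<r/(2b)$. With probability at least $1/2$, there are at most $r/b$ of them. On their orthogonal complement,

$$u^TU^TSUu\ge|u|^2/4\ge\|Uu\|^2/(8r).$$

This proves (3.11).

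*Step 5. A record can be stored in $O(kd)$ words.*

Outside an event of any prescribed probability $1/\mathrm{poly}$, the following hold:

- the numbers $|X|_F$, $a$ and $N$ are poly;
- the distance from $\eta w$ to $W$ is at least $2^{-O(L)}$;
- all coordinates of all points $\omega+i\omega'$ are at distance at least $2^{-O(L)}$ from the integers;
- all denominators in the Gram–Schmidt steps are at least $2^{-O(L)}$.

The derivative of the left side of (3.9) is $\varrho\ge1/a$. Hence sufficiently small errors in the stored vectors, in $\omega,\omega'$, and in the evaluation of $\nabla F$ and $\nabla^2F$ are amplified in $S$ by at most $2^{O(L)}$.

We may therefore round the record to words and decode it deterministically. After symmetrizing and adding a small multiple of $I$, the decoder returns the entries of a fixed matrix of words $\widetilde S$ with

$$S\preceq\widetilde S\preceq S+\Gamma/d.$$

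The time needed for one entry is poly, independently of $Q^\circ$.

*Step 6. Selection of the subspaces.*

Start with $P=P_{\rm in}$ and $E_0=\mathbb R^d$. For $j=1,2,3$, phase $j$ repeats the following operations.

(a) Take a $P$-normalized basis $v_1,v_2,\dots$ of $E_{j-1}$.

(b) Go through this basis in order. By Step 1, estimate to a factor $\chi$ the $\|\cdot\|$-distance from $v_i$ to the span of the vectors already selected. Select $v_i$ if the estimate is at least $20\chi\sqrt d$. Stop when $m_j$ vectors are selected or the basis is exhausted. Let $W$ be their span.

(c) If $\dim W=m_j$, make a record for $W$, replace $P$ by $P+\widetilde S$, and return to (a). Otherwise put $E_j=W$ and end the phase.

Since $m_3=1$, we have $E_3=\{0\}$.

Abort if phase $j$ makes $n_j=\lceil16bm_{j-1}/m_j\rceil$ records. There are thus at most $n_*=n_1+n_2+n_3=O(bd)$ records. We allow total failure probability $\delta$ for each of Step 1, Lemma 2.5 and Step 5, and stop the analysis at the first such failure. By Step 3 and Markov's inequality, outside a further event of probability $\delta$ we have throughout

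$$P\preceq\beta_1\Gamma,\qquad\beta_1=1+n_*(\beta+1)/\delta\le e^b .\tag{3.13}$$

The last inequality holds by the choice of $C_0$. The number $\beta_1$ is poly and does not depend on $Q^\circ$.

We claim that, while (3.13) holds, a good record in phase $j$ multiplies the determinant of the form $P$ on $E_{j-1}$ by at least $e^m$, where $m=m_j$.

Write $\Gamma_W$ and $S_W$ for the matrices of the two forms in the selected basis of $W$. Each selected vector is at distance at least $20\sqrt d$ from the span of its predecessors. Hence $\det\Gamma_W\ge(400d)^m$. By (3.5), all eigenvalues of $\Gamma_W$ are at most $e^b$.

Let $h\le m/b$ be the codimension in (3.11). With eigenvalues in decreasing order, the min–max principle gives

$$\lambda_i(S_W)\ge\lambda_{i+h}(\Gamma_W)/(8d),\qquad i\le m-h.$$

Thus

$$\det(I+S_W)\ge(8d)^{-m}(400d)^me^{-bh}\ge(50/e)^m .$$

The basis is $P$-normalized, so the determinant on $W$ is multiplied by at least $(50/(4e))^m\ge e^m$. By interlacing, the factor on $E_{j-1}$ is at least as large. This proves the claim.

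By (3.5) and (3.13), the total factor cannot exceed $e^{2bm_{j-1}}$. Phase $j$ therefore has at most $2bm_{j-1}/m_j\le n_j/8$ good records. By Step 4, each record is good with conditional probability at least $1/2$. Hoeffding's inequality shows that, apart from the failures already counted, the phase aborts with probability at most $e^{-n_j/4}\le\delta$.

The total failure probability is at most $7\delta$.

*Step 7. Quality and cost.*

When phase $j$ ends, each vector of its last basis is within $\|\cdot\|$-distance $20\chi^2\sqrt d$ of $E_j$. Since $P$ only increases, the final matrix satisfies

$$\inf_{y\in E_j}\|x-y\|\le D|x|_P\quad(x\in E_{j-1}),\qquad D=40\chi^2d .$$

Given $x_0\in\mathbb R^d$, choose successively $x_j\in E_j$ with $\|x_{j-1}-x_j\|\le D|x_{j-1}|_P$. By (3.13),

$$|x_j|_P\le(1+\sqrt{\beta_1}D)|x_{j-1}|_P.$$

Since $x_3=0$, we obtain

$$\frac{|x_0|_P}{\sqrt{\beta_1}}\le\|x_0\|\le3D(1+\sqrt{\beta_1}D)^2|x_0|_P .$$

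By (3.3), $P$ has quality $Q=3qD(1+\sqrt{\beta_1}D)^2$. This is poly and does not depend on $Q^\circ$.

The output string consists of $(t,z)$ and the records. The number of vectors in it is

$$O\Big(\sum_{j=1}^3n_jb^3\sqrt{m_j}\Big)=O\Big(b^4\sum_{j=1}^3\frac{m_{j-1}}{\sqrt{m_j}}\Big)=O(b^4d^{3/5}).$$

It therefore has $O(d^{8/5}L^5)$ bits. An entry of $P$ is obtained by decoding the records one at a time and adding the results.

It remains to check the working memory. The basis of $E_j$ is specified by a list of indices, an initial segment of the records, and the basis of $E_{j-1}$. There are only three phases, so all bases arise from a bounded number of applications of Lemma 2.6 and are accessible. Step 1 uses $O(m_1^2L)=O(d^{8/5}L)$ bits. The matrix $X$ is no larger than its record. This proves the theorem. □

**Theorem 3.3** *Assume* (I₁)–(I₃). *Consider the following scheme, in which $z_n$ and $t_n$ are rounded to words:*

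$$\begin{cases}
t_1=2\Lambda,\quad z_1=0,\quad P_1=I,\\
y_n,y_n'\ \text{are drawn independently from }K_{t_n}\text{ by Lemma 2.5, in a }P_n\text{-normalized basis},\\
\text{they are labelled so that }f(y_n)\le f(y_n'),\\
z_{n+1}=y_n,\quad t_{n+1}=\min\{t_n,f(y_n')\},\\
P_{n+1}\text{ is given by Theorem 3.2 for }(t_{n+1},z_{n+1})\text{ with }P^\circ=P_n,\\
\text{the records of }P_n\text{ are erased},\qquad 1\le n\le J .
\end{cases}\tag{3.14}$$

*Stop early if a subroutine aborts or exceeds its time or memory bound. Let $\hat x$ be the metric projection onto the unit ball of the $z_n$ with the smallest computed value of $f$. The scheme runs in time polynomial in $d$ and $L$ and uses $O(d^{8/5}L^5)$ bits. With probability at least $2/3$,*

$$f_0(\hat x)\le\min_{|x|\le1}f_0(x)+\varepsilon .$$

*Proof* We proceed in three steps. By Lemma 2.5 we may treat $y_n,y_n'$ as exactly uniform, at a cost of $2\delta$ per iteration. We follow the scheme only until $t_n-f^*\le\varepsilon/2$.

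*Step 1. Suppose that $P_n$ has quality $Q$ for $(t_n,z_n)$ and that $t_{n+1}-f^*>\varepsilon/2$. Outside an event of probability $2\delta$, the pair $(t_{n+1},z_{n+1})$ is regular and $P_n$ has poly quality for it.*

Write $K=K_{t_n}$, $K'=K_{t_{n+1}}$ and $z'=z_{n+1}$. Given $t_{n+1}$, the point $z'$ is uniform in $K'$. Take $o$ and $E$ for $K'$ from Lemma 2.3. With probability $(1-\delta/d)^d\ge1-\delta$, we have $z'\in o+(1-\delta/d)(K'-o)$. Convexity then gives

$$(\delta/d)E\subset K'-z'\subset2dE.\tag{3.15}$$

This gives (3.3), with a factor two to spare.

If $x^*$ minimizes $f$, then (3.3) shows that $z'-(x^*-z')/q\in K'$. By convexity,

$$t_{n+1}-f(z')\ge\frac{t_{n+1}-f^*}{1+q}\ge\frac\varepsilon{4q}.$$

So the new pair is regular.

Except with probability $\delta^2$, we have $\operatorname{vol}K'\ge\delta\operatorname{vol}K$. A slab whose width is a fraction $s$ of the width of $K$ contains at most a fraction $ds$ of its volume. Measured in the norm $|\cdot|_{P_n}$, every width of $K'$ is therefore at least $2\delta/(dQ)$. Every semiaxis of $E$ is then at least $\delta/(d^2Q)$.

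By (3.15), $K'-z'$ contains the ball of radius $\delta^2/(d^3Q)$. It lies in the ball of radius $2Q$, since $K'-z'\subset K-K$. Thus $P_n$ has poly quality for the new pair.

A change of size $\zeta$ in the level changes $K'$ by at most a homothety about $x^*$ of ratio $1+O(\zeta/\varepsilon)$. Hence rounding to sufficiently long words preserves these conclusions, with the constants in the quality doubled.

*Step 2. The cost is as stated.*

The matrix $P_1$ has quality $2\le Q$. By Step 1 and Theorem 3.2, each iteration restores quality $Q$, except with probability at most $14\delta$. Only two strings are present at any time. Decoding $P_{n+1}$ does not call the decoder of $P_n$, so the cost of an iteration does not grow with $n$. The total failure probability is at most $14J\delta=0.14$.

*Step 3. The level reaches $f^*+\varepsilon/2$.*

On $x^*+(1-1/d)(K_{t_n}-x^*)$ we have $f-f^*\le(1-1/d)(t_n-f^*)$. Both samples lie in this set with probability $(1-1/d)^{2d}\ge1/16$.

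Initially $t_1-f^*\le3\Lambda$, so $dL$ such events suffice, including rounding errors. The expected number of iterations needed is at most $16dL$. It exceeds $J$ with probability at most $0.04$.

Thus, with probability at least $2/3$, the retained point $z$ satisfies $f(z)\le f^*+3\varepsilon/4$. We have $f_0\le f$ and $f^*\le\min_{|x|\le1}f_0$. The point $z$ is within $\varepsilon/(4\Lambda)$ of the unit ball, so projecting it increases $f_0$ by at most $\varepsilon/4$. □

**Corollary 3.4** *Assume* (I₁)–(I₃), *and suppose that $A=\nabla f_0$ has a zero in the unit ball. Within the time and memory bounds of Theorem 3.3, one can find with probability at least $2/3$ a point $\hat x$ with $|A\hat x|\le\varepsilon$.*

*Proof* Apply Theorem 3.3 with accuracy $\varepsilon^2/(2\Lambda)$. The point $\hat x-A\hat x/\Lambda$ lies in the ball of radius $2$. The descent inequality gives $|A\hat x|^2\le2\Lambda(f_0(\hat x)-\min f_0)\le\varepsilon^2$. □

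**Corollary 3.5** *Let $d,\Lambda,\varepsilon$ be as in* (I₁), *and let $g_1,\dots,g_n$ satisfy* (I₂) *and* (I₃). *Suppose that some point $x_0$ of the unit ball has $g_i(x_0)\le-\sigma$ for all $i$, where $\sigma\in(0,1)$ is known. Put*

$$U=\{x:|x|\le1,\ g_i(x)\le0\text{ for all }i\},\qquad L'=\Big\lceil\log_2\frac{nd\Lambda}{\sigma\varepsilon}\Big\rceil .$$

*For a given $x_1$ in the unit ball, $P_U(x_1)$ can be approximated within $\varepsilon$, with probability at least $2/3$, in time polynomial in $n,d,L'$ and with $O(d^{8/5}L'^5)$ bits.*

*Proof* Put $\tau=\varepsilon^2/100$ and

$$f_0(x)=|x-x_1|^2+5(\sigma\tau)^{-3}\sum_{i=1}^n\big(g_i(x)\big)_+^3 .$$

This function satisfies (I₂) with a constant $2^{O(L')}$. Let $\hat x$ be a $\tau$-minimizer given by Theorem 3.3. Then $f_0(\hat x)\le5$, so $g_i(\hat x)\le\sigma\tau$ for all $i$. Hence $x'=(1-\tau)\hat x+\tau x_0$ lies in $U$, and $|x'-\hat x|\le2\tau$. The projection inequality gives

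$$|x'-P_U(x_1)|^2\le|x'-x_1|^2-|P_U(x_1)-x_1|^2\le9\tau .$$

Therefore $|\hat x-P_U(x_1)|\le2\tau+3\sqrt\tau\le\varepsilon$. □

**Remark 3.6** When $L=d^{o(1)}$, scheme (3.14) uses $d^{8/5+o(1)}$ bits, whereas the usual implementation of (1.3) uses at least $d^2$. Since $J=O(dL)$, the convergence is linear in the number of outer iterations. The polynomial bounding the cost of one iteration has high degree. The result concerns worst-case complexity, and no computational experiments were made.

**Remark 3.7** The Lipschitz Hessian is used to make the decoder accurate on badly conditioned level sets, and function values are used to evaluate the gauge. The proof does not cover nonsmooth convex functions, general maximal monotone operators or deterministic schemes. It therefore does not settle the question of [3] for all Lipschitz convex functions, and it is consistent with [6]. We do not know whether the exponent $8/5$ can be lowered to $1+o(1)$.
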